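# ERGODIC CONVERGENCE OF THE DOUBLE BACKWARD METHOD WITH NONRESONANT INDICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$, $B$ and $A+B$ be maximal monotone in a Hilbert space, and let $A+B$ have a zero. The averages of the double backward method with indices $\{\lambda_n\},\{\mu_n\}\in\ell^2\setminus\ell^1$ are known to converge weakly to a zero if $\{\lambda_n-\mu_n\}$ is summable. We replace summability by a strictly weaker autocorrelation condition. For $\lambda_n=1/(\sqrt n\log n)$ and $\lambda_n-\mu_n=n^{-\beta}\cos n^\gamma$, with $1/2<\beta\le1$ and $0<\gamma<1/2$, convergence holds on every such problem if $\beta>1-\gamma/3$ and fails on some problem if $\beta<1-\gamma/3$. We also show that indices in $\ell^2\setminus\ell^1$ are necessary for convergence on all problems. For such indices, we find the weakest sufficient condition on the difference alone.

*Mathematics Subject Classification.* 47H05, 47J25, 65K05, 90C25.

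*Key words and phrases.* Maximal monotone operator, double backward method, ergodic convergence, van der Corput inequality, resonance.

## 1. Introduction

Convex programs and variational inequalities often lead to an inclusion
$$0\in(A+B)x,\tag{1.1}$$
where $A$, $B$ and $A+B$ are maximal monotone operators in a real Hilbert space $H$. We assume throughout that the solution set $S$ is nonempty. Splitting methods solve (1.1) through the separate resolvents $J_A^\lambda$ and $J_B^\mu$. The best known are the Peaceman–Rachford and Douglas–Rachford methods, analyzed by Lions and Mercier [9].

The double backward method simply composes the resolvents and averages the iterates:
$$x^n=J_B^{\mu_n}J_A^{\lambda_n}x^{n-1},\qquad z^n=\frac{\sum_{k=1}^n\lambda_kx^k}{\sum_{k=1}^n\lambda_k},\qquad n\ge1.\tag{1.2}$$
Here $x^0\in H$ and $\lambda_n,\mu_n>0$. Passty [10] proved that $\{z^n\}$ converges weakly to a solution if $\mu_n=\lambda_n$ and $\{\lambda_n\}\in\ell^2\setminus\ell^1$. Altwaijry, Chebbi and Xu [1] allowed distinct indices with $\sum|\lambda_n-\mu_n|<\infty$, which is the closest earlier result known to us. Distinct indices also occur in the penalty schemes of Attouch, Czarnecki and Peypouquet [2], which solve a constrained problem instead of (1.1). Bianchi [4] treats randomly chosen resolvents and obtains almost sure convergence for each fixed problem.

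We ask how much cancellation in $\{\lambda_n-\mu_n\}$ the method can exploit. Our main result, Theorem 3.4, admits differences made of three parts: a summable sequence, the increments of a square-summable sequence, and a part with small autocorrelations in the time variable $\lambda_1+\dots+\lambda_n$. It needs no further assumption on the operators. Section 4 shows that the first two parts are all that a condition on the difference alone can admit. The third part therefore takes us beyond every condition of that form.

Section 5 tests the theorem on
$$\lambda_n=n^{-\alpha},\qquad\lambda_n-\mu_n=n^{-\beta}\cos n^\gamma,\qquad\tfrac12<\alpha<\beta\le1,\quad0<\gamma\le\tfrac12 .$$
If $\alpha+\gamma=1$, resonance occurs and the method can diverge. Otherwise $\beta=1-\gamma/3$ is the critical exponent for problems with $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\ne\emptyset$. For $\lambda_n=1/(\sqrt n\log n)$ and $\gamma<1/2$, it is the critical exponent without this qualification.

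The main tool is a van der Corput inequality for the iterates (Lemma 3.3). It combines van der Corput's autocorrelation method (see [8]) with the comparison of an orbit and its time shifts that underlies Baillon's theorem [3]. The energy estimate and the identification of the limit follow [1, 10]. Splitting a perturbation and summing by parts is a familiar device in stochastic approximation; see Wang, Chong and Kulkarni [13].

## 2. Preliminaries

We use the following facts from [5, 12].

- If $A$ is maximal monotone, then $J_A^\lambda=(\mathrm{Id}+\lambda A)^{-1}$ is nonexpansive and defined on $H$.
- A monotone operator is locally bounded in the interior of its domain.
- Skew-adjoint linear operators are maximal monotone. So is $F+N_K$, where $N_K$ is the normal cone of a nonempty closed convex set $K$ and $F:K\to H$ is continuous and monotone.
- The sum of maximal monotone operators $A$ and $B$ is maximal monotone if
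$$\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\neq\emptyset.\tag{Q}$$

Write $e_n=\lambda_n-\mu_n$, $s_0=0$ and $s_n=\lambda_1+\dots+\lambda_n$.

**Definition 2.1.** A *block* is a set of integers $I=\{p+1,\dots,p'\}$ with $0\le p<p'$. For a bounded measurable $f:[0,\infty)\to\mathbb R$, put
$$U(f,I)=\int_0^{s_{p'}-s_p}\ \max_{s_p\le s\le s_{p'}-h}\Big|\int_{s_p}^sf(t)f(t+h)\,dt\Big|\,dh .$$
With $m=\min_{n\in I}\min\{\lambda_n,\mu_n\}$, put
$$\Theta(I)=\frac1m\Big[\max_I\lambda_n+\Big(\sum_Ie_n^2\Big)^{1/2}\Big],$$
$$\Theta^*(I)=\frac1m\Big[\max_I\lambda_n+\Big(1+\sum_I(\lambda_n+\mu_n)\Big)\max_I|e_n|\Big].$$
Both numbers are at least $1$.

**Definition 2.2.** The class $\mathcal E$ consists of the real sequences $\{c_n+d_n-d_{n-1}\}_{n\ge1}$ with $\{c_n\}\in\ell^1$ and $\{d_n\}_{n\ge0}\in\ell^2$.

**Lemma 2.3.** *Let $\{\varepsilon_n\}$ be a real sequence.*

(a) *If $\{\varepsilon_n\}\in\mathcal E$, there are numbers $\kappa_p\to0$ such that, for all $p<q$ and $w^p,\dots,w^q\in H$,*
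$$\Big\|\sum_{p<n\le q}\varepsilon_nw^n\Big\|\le\kappa_p\max\Big\{\max_{p\le n\le q}\|w^n\|,\ \Big(\sum_{p<n\le q}\|w^n-w^{n-1}\|^2\Big)^{1/2}\Big\}.$$

(b) *If $\{\varepsilon_n\}\notin\mathcal E$, there is a bounded real sequence $\{\phi_n\}$ with square-summable increments such that $\sum\varepsilon_n\phi_n$ has unbounded partial sums.*

*Proof.* (a) Since
$$\sum_{p<n\le q}(d_n-d_{n-1})w^n=d_qw^q-d_pw^p-\sum_{p<n\le q}d_{n-1}(w^n-w^{n-1}),$$
we can take $\kappa_p=\sum_{n>p}|c_n|+3(\sum_{n\ge p}d_n^2)^{1/2}$.

(b) The null sequences with square-summable increments form a Banach space under the norm $\|\phi\|_\infty+\|\{\phi_n-\phi_{n+1}\}\|_2$. This space embeds isometrically in $c_0\times\ell^2$. Suppose that no sequence as in (b) exists. By the uniform boundedness principle, $\phi\mapsto\sum\varepsilon_n\phi_n$ is then a bounded functional on the finitely supported sequences. The Hahn–Banach theorem represents it as $\sum c_n\phi_n+\sum d_n(\phi_n-\phi_{n+1})$ with $\{c_n\}\in\ell^1$ and $\{d_n\}\in\ell^2$. Testing on unit vectors gives $\varepsilon_n=c_n+d_n-d_{n-1}$ with $d_0=0$, a contradiction. □

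## 3. The Double Backward Method

The result to be improved reads as follows.

**Theorem 3.1** ([1, Theorem 3.4]). *Let $A$, $B$ and $A+B$ be maximal monotone and $S\ne\emptyset$. Suppose that*

(i) $\{\lambda_n\},\{\mu_n\}\in\ell^2\setminus\ell^1$;

(ii) $\{\lambda_n-\mu_n\}\in\ell^1$.

*Then $\{z^n\}$ converges weakly to a point of $S$.*

In this section we assume (i). Put $y^n=J_A^{\lambda_n}x^{n-1}$ and
$$a^n=\frac{x^{n-1}-y^n}{\lambda_n}\in Ay^n,\qquad b^n=\frac{y^n-x^n}{\mu_n}\in Bx^n,\qquad\rho_n=\lambda_n\|a^n\|+\mu_n\|b^n\|.$$
Fix $\bar u\in S$ and $\bar v\in A\bar u$ with $-\bar v\in B\bar u$, and let
$$X_q=\max\Big\{1,\ \max_{0\le n\le q}\|x^n-\bar u\|,\ \Big(\sum_{n\le q}\rho_n^2\Big)^{1/2}\Big\}.$$
Let $x(t)$ be the piecewise affine curve with $x(s_n)=x^n$. The letter $c$ denotes constants that may depend on the problem, on $x^0$ and on the index sequences. Two lemmas prepare the main theorem.

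**Lemma 3.2.** *If $v^1\in Au$ and $v^2\in Bu$, then*
$$\begin{aligned}\|x^n-u\|^2&+\tfrac14\rho_n^2+2\lambda_n\langle v^1+v^2,x^n-u\rangle\\&\le\|x^{n-1}-u\|^2+2e_n\langle v^2,x^n-u\rangle+4\lambda_n^2\|v^1\|^2.\end{aligned}\tag{3.1}$$

*Proof.* Expanding the squares and using $\|x^{n-1}-y^n\|^2+\|y^n-x^n\|^2\ge\rho_n^2/2$, we get
$$\|x^{n-1}-u\|^2-\|x^n-u\|^2\ge\tfrac12\rho_n^2+2\lambda_n\langle a^n,y^n-u\rangle+2\mu_n\langle b^n,x^n-u\rangle.\tag{3.2}$$
By monotonicity, $a^n$ and $b^n$ may be replaced by $v^1$ and $v^2$ in the inner products. It remains to use $\mu_n=\lambda_n-e_n$ and $2\lambda_n\langle v^1,y^n-x^n\rangle\ge-\frac14\rho_n^2-4\lambda_n^2\|v^1\|^2$. □

**Lemma 3.3.** *Let $f$ be bounded and measurable, let $I=\{p+1,\dots,p'\}$, and let $q\in I$. Then*
$$\Big|\int_{s_p}^{s_q}f\Big|^2\le2U(f,I),\qquad\Big\|\int_{s_p}^{s_q}f(t)(x(t)-\bar u)\,dt\Big\|^2\le c\,\Theta(I)\,U(f,I)\,X_q^3,\tag{3.3}$$
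*with $c$ independent of $f$, $I$ and $q$. Under* (Q), *$\Theta$ may be replaced by $\Theta^*$.*

*Proof.* Write $X=X_q$, and let $m$ be as in Definition 2.1. For $p<k\le q$ and $t\in(s_{k-1},s_k)$ we have
$$\dot x(t)=-a^k-b^k+\frac{e_k}{\lambda_k}b^k,\qquad\|a^k\|+\|b^k\|\le\frac{\rho_k}m,$$
and $x(t)$ is within $\rho_k$ of both $y^k$ and $x^k$. For such $t$ define
$$R(t)=\frac{2\rho_k^2}m+\frac{2X|e_k|\,\|b^k\|}{\lambda_k}.$$
Let $t'\in(s_{l-1},s_l)$ with $p<l\le q$. Monotonicity gives $\langle a^k-a^l,y^k-y^l\rangle\ge0$ and $\langle b^k-b^l,x^k-x^l\rangle\ge0$. Hence
$$-\langle a^k-a^l+b^k-b^l,\ x(t)-x(t')\rangle\le(\rho_k+\rho_l)^2/m .$$
Since $\|x(t)-x(t')\|\le2X$, it follows that
$$\langle\dot x(t)-\dot x(t'),x(t)-x(t')\rangle\le R(t)+R(t').\tag{3.4}$$
Comparing instead with $\bar v\in A\bar u$ and $-\bar v\in B\bar u$, we obtain
$$\langle\dot x(t),x(t)-\bar u\rangle\le R(t)+2\|\bar v\|\rho_k.\tag{3.5}$$
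The integral of the last term over $[s_p,s_q]$ is $2\|\bar v\|\sum\lambda_k\rho_k\le cX$. Moreover, by the Cauchy–Schwarz inequality,
$$\int_{s_p}^{s_q}R\le\frac{2X^2}m\max_I\lambda_k+2X\sum_{p<k\le q}|e_k|\,\|b^k\|\le2\Theta(I)X^2.\tag{3.6}$$

Suppose that (Q) holds. Choose $u_0\in\operatorname{dom}A$ and $r>0$ such that $B$ is defined and bounded on the closed ball of radius $r$ about $u_0$. Monotonicity, tested against the points of this ball, gives $\langle b^k,x^k-u_0\rangle\ge r\|b^k\|-cX$. Monotonicity of $A$ gives $\langle a^k,y^k-u_0\rangle\ge-cX$. Summing (3.2) with $u=u_0$ yields
$$\sum_{p<k\le q}\mu_k\|b^k\|\le cX^2\Big(1+\sum_I(\lambda_k+\mu_k)\Big).$$
The first inequality in (3.6) then gives $\int_{s_p}^{s_q}R\le c\,\Theta^*(I)X^3$. From here on, $\Theta$ stands for $\Theta(I)$ or, under (Q), for either of the two numbers.

Fix $0<h<s_q-s_p$. On $[s_p,s_q-h]$ consider
$$\begin{aligned}G_h(t)&=\langle x(t)-\bar u,x(t+h)-\bar u\rangle\\&=\tfrac12\|x(t)-\bar u\|^2+\tfrac12\|x(t+h)-\bar u\|^2-\tfrac12\|x(t+h)-x(t)\|^2 .\end{aligned}$$
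Each of the three half squares is a Lipschitz function $F$ with values in $[0,2X^2]$, so $\int|F'|\le2X^2+2\int(F')^+$. By (3.4), (3.5) and the bounds on $\int R$,
$$\max|G_h|+\int|G_h'|\le c\,\Theta X^3,\tag{3.7}$$
uniformly in $h$. Finally,
$$\Big\|\int_{s_p}^{s_q}f(t)(x(t)-\bar u)\,dt\Big\|^2=2\int_0^{s_q-s_p}\!\!\int_{s_p}^{s_q-h}f(t)f(t+h)\,G_h(t)\,dt\,dh .$$
Integration by parts in $t$ and (3.7) give the second inequality in (3.3). The first follows from the same expansion with $1$ in place of $G_h$. □

We can now state the main result.

**Theorem 3.4.** *Let $A$, $B$ and $A+B$ be maximal monotone and $S\neq\emptyset$. Suppose that* (i) *holds, together with*

(ii′) *there are a bounded measurable function $f$ and a partition of the positive integers into blocks $I_1,I_2,\dots$ such that*
$$\Big\{\lambda_n-\mu_n-\int_{s_{n-1}}^{s_n}f\Big\}\in\mathcal E,\qquad\sum_{j=1}^\infty\sqrt{\Theta(I_j)\,U(f,I_j)}<\infty .$$

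*Then $\{x^n\}$ is bounded and $\{z^n\}$ converges weakly to a point $z\in S$. More generally,*
$$z^{p,q}:=\frac1{s_q-s_p}\sum_{p<n\le q}\lambda_nx^n\rightharpoonup z\qquad\text{as }s_q-s_p\to\infty .$$
*If* (Q) *holds, $\Theta$ may be replaced by $\Theta^*$ in* (ii′).

*Proof.* We first show that there are numbers $\kappa_p\to0$ with
$$\Big\|\sum_{p<n\le q}e_n(x^n-\bar u)\Big\|\le\kappa_pX_q^{3/2},\qquad0\le p<q.\tag{3.8}$$
Let $f_n=\int_{s_{n-1}}^{s_n}f$. Lemma 2.3(a) handles $e_n-f_n$, because $\|x^n-x^{n-1}\|\le\rho_n$. Next,
$$\Big\|\sum_{p<n\le q}f_n(x^n-\bar u)-\int_{s_p}^{s_q}f(t)(x(t)-\bar u)\,dt\Big\|\le\|f\|_\infty\Big(\sum_{n>p}\lambda_n^2\Big)^{1/2}X_q .$$
Cut the integral along the blocks. Each piece is an integral of the form (3.3) or a difference of two such integrals. The whole integral therefore has norm at most
$$cX_q^{3/2}\sum_{j:\ \max I_j>p}\sqrt{\Theta(I_j)U(f,I_j)},$$
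and under (Q) the same holds with $\Theta^*$. This proves (3.8). Lemma 2.3(a) and the first inequality in (3.3) also show that $\sum e_n$ converges.

Sum (3.1) with $u=\bar u$ and $v^1=\bar v=-v^2$. By (3.8),
$$\|x^n-\bar u\|^2+\tfrac14\sum_{k\le n}\rho_k^2\le cX_q^{3/2},\qquad n\le q .$$
Thus $X_q^2\le cX_q^{3/2}$, and $\{X_q\}$ is bounded. In particular $\{x^n\}$ is bounded and $\rho_n\to0$. Returning to (3.8), we find that
$$\sum_ne_n(x^n-u)\ \text{ converges in norm, uniformly for $u$ in bounded sets.}\tag{3.9}$$

If $u\in S$, take $v^1+v^2=0$ in (3.1). The increments of $\|x^n-u\|^2$ are then bounded above by the terms of a convergent series. Hence $\lim\|x^n-u\|$ exists.

For arbitrary $u$ and $v\in(A+B)u$, summing (3.1) and using (3.9) gives
$$\langle v,z^{p,q}-u\rangle\le\frac{c(u,v)}{s_q-s_p}.$$
Let $z$ be the weak limit of a sequence of averages $z^{p,q}$ with $s_q-s_p\to\infty$. Then $\langle v,u-z\rangle\ge0$ on the graph of $A+B$, so $z\in S$ by maximality. If $z'$ is another such limit, then $\langle x^n,z-z'\rangle$ converges, because $\|x^n-z\|$ and $\|x^n-z'\|$ do. Its averages have the same limit, so $\langle z,z-z'\rangle=\langle z',z-z'\rangle$ and $z=z'$. Since the averages are bounded, the theorem follows. □

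The case $f=0$ contains Theorem 3.1. It also covers $\mu_n=\lambda_{n+1}$ for every positive $\{\lambda_n\}\in\ell^2\setminus\ell^1$. Examples that need $f\ne0$ are given in Section 5. The strong convergence result [1, Theorem 3.5] extends as well.

**Theorem 3.5.** *Under the hypotheses of Theorem 3.4, $\{x^n\}$ and $\{z^n\}$ converge in norm to a point of $S$ in each of the following cases:*

(a) *$A$ or $B$ is strongly monotone;*

(b) *$S$ has nonempty interior.*

*Proof.* (a) For $u=\bar u$, the left side of (3.1) gains a positive multiple of $\lambda_n\|y^n-\bar u\|^2$ or of $\mu_n\|x^n-\bar u\|^2$. By (3.9) these terms are summable. Condition (i) and $\rho_n\to0$ give $\liminf\|x^n-\bar u\|=0$, and we know that the limit exists.

(b) Choose a closed ball in $S$, with center $u_0$ and radius $r$, on which $B$ is bounded. By (3.1) and (3.9), there are $\delta_p\to0$ such that $\|x^q-u\|^2\le\|x^p-u\|^2+\delta_p$ for all $q>p$ and all $u$ in the ball. Write $u=u_0+rw$ and maximize over $\|w\|\le1$ to get
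$$2r\|x^p-x^q\|\le\|x^p-u_0\|^2-\|x^q-u_0\|^2+\delta_p .$$
So $\{x^n\}$ is a Cauchy sequence, and its limit is that of $\{z^n\}$. □

## 4. Necessary Conditions

Call a pair $(\{\lambda_n\},\{\mu_n\})$ *ergodic* if $\{z^n\}$ converges weakly to a point of $S$ for every Hilbert space, every problem as in (1.1) and every $x^0$. Call it *Q-ergodic* if this holds for the problems satisfying (Q). An ergodic pair is Q-ergodic.

**Theorem 4.1.** *Every ergodic pair satisfies* (i).

*Proof.* Take $H=\mathbb R$, $x^0=1$ and $(A,B)=(\mathrm{Id},0)$. Then $S=\{0\}$ and $x^n=\prod_{k\le n}(1+\lambda_k)^{-1}$, which forces $\{\lambda_n\}\notin\ell^1$. Exchanging the operators gives $\{\mu_n\}\notin\ell^1$.

In $\mathbb R^2$ let
$$F(w,r)=(-re^{-w},-e^{-w})+N_{\{r\ge0\}}(w,r),\qquad G=N_{\{r=0\}} .$$
The Jacobian of the smooth term has symmetric part $\operatorname{diag}(re^{-w},0)$, so $F$ is maximal monotone. Also $F+G=G$. We have $J_F^\lambda(w,0)=(w',\lambda e^{-w'})$, where $w'=w+\lambda^2e^{-2w'}$.

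For $(A,B)=(F,G)$ and $x^0=0$, the first coordinate of $x^n$ thus satisfies $w_n=w_{n-1}+\lambda_n^2e^{-2w_n}$. If $\{\lambda_n\}\notin\ell^2$, then $w_n\to\infty$ and the averages diverge. The choice $(A,B)=(G,F)$ treats $\{\mu_n\}$ in the same way. □

The remaining counterexamples come from the next lemma.

**Lemma 4.2.** *Let the pair be Q-ergodic and satisfy* (i). *Let $C$ and $V$ be skew-adjoint operators in a real Hilbert space $H_0$, with $V$ bounded. There is a constant $c$ such that, for all $p<q$ and $\psi^p,\dots,\psi^q\in\operatorname{dom}C$,*
$$\Big\|\sum_{p<n\le q}e_n\psi^{n-1}\Big\|\le c\Big(\|\psi^p\|+\|\psi^q\|+\sum_{p<n\le q}\big(\|r^n\|+\lambda_n\mu_n\|(C-V)\psi^{n-1}\|\big)\Big),\tag{4.1}$$
*where $r^n=\psi^n-\psi^{n-1}+\lambda_nC\psi^{n-1}-e_nV\psi^{n-1}$.*

*Proof.* For $v\in H_0$ put $A_0\xi=(C-V)\xi-v$ and $B_0\xi=V\xi+v$. Let $\xi^n$ be the iterates (1.2) for these operators, with $\xi^0=0$. Each $\xi^n$ is a bounded linear function of $v$.

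In $H_0\times\mathbb R$ let $K=\{(\xi,w):\|\xi\|\le w\}$ and
$$A(\xi,w)=(A_0\xi,0),\qquad B(\xi,w)=(B_0\xi,0)+N_K(\xi,w).$$
These operators are maximal monotone, the point $(0,1)$ verifies (Q), and $0\in S$. Their iterates $(\zeta^n,w_n)$, started at $0$, lie in $K$ and satisfy
$$\zeta^n=J_{B_0}^{\mu_n}\big(J_{A_0}^{\lambda_n}\zeta^{n-1}-\eta^n\big),\qquad(\eta^n,w_{n-1}-w_n)\in N_K(\zeta^n,w_n)\subset-K .$$
Hence $\|\eta^n\|\le w_n-w_{n-1}$. Nonexpansiveness gives $\|\zeta^n-\xi^n\|\le w_n$, so $\|\xi^n\|\le2w_n$. The sequence $\{w_n\}$ is nondecreasing and its averages converge, so it is bounded. The uniform boundedness principle now gives $\sup_n\|\xi^n\|\le c\|v\|$, with $c$ independent of $v$.

Since $J_{A_0}^{\lambda_n}\xi^{n-1}=\xi^n+\mu_n(V\xi^n+v)$, skew-adjointness yields
$$\begin{aligned}\langle\xi^n,\psi^n\rangle-\langle\xi^{n-1},\psi^{n-1}\rangle={}&e_n\langle v,\psi^{n-1}\rangle+\langle\xi^n,r^n\rangle\\&+\lambda_n\mu_n\langle V\xi^n+v,(C-V)\psi^{n-1}\rangle .\end{aligned}$$
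Sum over $n$ and take the supremum over $\|v\|\le1$. □

**Theorem 4.3.** *Assume* (i).

(a) *If the pair is Q-ergodic, then $\sum e_n\exp(i\omega s_{n-1})$ has bounded partial sums for every $\omega\in\mathbb R$.*

(b) *All pairs that satisfy* (i) *and have the difference $\{e_n\}$ are ergodic if and only if $\{e_n\}\in\mathcal E$.*

*Proof.* (a) Apply (4.1) in $H_0=\mathbb C\cong\mathbb R^2$ with $C=-i\omega$, $V=0$ and $\psi^n=\exp(i\omega s_n)$. Here $|r^n|\le\omega^2\lambda_n^2/2$.

(b) Sufficiency is Theorem 3.4 with $f=0$. If $\{e_n\}\notin\mathcal E$, take $\{\phi_n\}$ from Lemma 2.3(b), scaled so that $|\phi_n|\le1/4$. Write $\Delta$ for the forward difference and define
$$\theta_1=0,\qquad\Delta\theta_n=2\lambda_n+4|\Delta\phi_n|,$$
$$g_n=\arcsin(\phi_n\sin\theta_n),\qquad h_n=\arcsin(\phi_n\cos\theta_n).$$
Then
$$2\phi_n=\cos(\theta_n-g_n)-\cos(\theta_n+g_n)+\sin(\theta_n+h_n)-\sin(\theta_n-h_n).$$
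So $\sum e_n\exp(it_n)$ has unbounded partial sums for one of the four sequences $t_n=\theta_n\pm g_n$, $\theta_n\pm h_n$.

As $\arcsin$ is $2$-Lipschitz on $[-\frac14,\frac14]$, both $|\Delta g_n|$ and $|\Delta h_n|$ are at most $2|\Delta\phi_n|+\frac12\Delta\theta_n=\Delta\theta_n-\lambda_n$. Therefore $\lambda_n\le\Delta t_n\le2\Delta\theta_n$. The indices $\lambda_n'=\Delta t_n$ and $\mu_n'=\lambda_n'-e_n\ge\mu_n$ satisfy (i), and $\sum_{k<n}\lambda_k'=t_n-t_1$. By (a) with $\omega=1$, this pair is not ergodic. □

## 5. Oscillating Indices

Let $\frac12\le\alpha<\beta\le1$, $0<\gamma\le\frac12$ and $\sigma\ge0$, with $\sigma>\frac12$ if $\alpha=\frac12$. Consider positive indices such that, for all large $n$,
$$\lambda_n=n^{-\alpha}(\log n)^{-\sigma},\qquad\lambda_n-\mu_n=n^{-\beta}\cos n^\gamma.\tag{5.1}$$
They satisfy (i). Comparison with an integral gives
$$\sum_{N<n\le2N}\cos^2n^\gamma=\frac N2+O(N^{1-\gamma}+N^\gamma).\tag{5.2}$$
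The bounded sequence $\phi_n=\cos n^\gamma/\log(n+2)$ has square-summable increments, and $\sum e_n\phi_n=\infty$ by (5.2). Hence $\{e_n\}\notin\mathcal E$, by Lemma 2.3(a). By Theorem 4.3(b), no sufficient condition on the difference alone covers any of these pairs.

**Theorem 5.1.** *Let the indices be given by* (5.1), *with parameters in the ranges above.*

(a) *Suppose that $\alpha+\gamma\ne1$. The pair is Q-ergodic if $3\beta+\gamma>3$, and ergodic if $3\beta+\gamma>\alpha+\frac52$.*

(b) *If $3\beta+\gamma<3$, the pair is not Q-ergodic.*

(c) *If $\alpha+\gamma=1$ and $\sigma=0$, the pair is not Q-ergodic.*

*Proof.* Choose a primitive $\Sigma$ of $\nu^{-\alpha}(\log\nu)^{-\sigma}$ such that $s_n=\Sigma(n)+O(\lambda_n)$. Its inverse $\nu(t)$ is defined for large $t$, and $\nu(s_n)=n+O(1)$. For large $t$ put
$$\Phi(t)=\nu(t)^\gamma,\qquad g(t)=\nu(t)^{-\beta}\nu'(t),\qquad f(t)=g(t)\cos\Phi(t),$$
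and let $f=0$ elsewhere. Since $\nu'=\nu^\alpha(\log\nu)^\sigma$ and $\alpha<\beta$, the function $f$ is bounded.

For large $N$ write
$$T=N\lambda_N,\qquad P=N^\gamma,\qquad M=N^{1-\beta}.$$
Implied constants below do not depend on $N$. The interval where $N/2\le\nu(t)\le3N$ has length $\asymp T$. On it, for each fixed $k$,
$$g\asymp\frac MT,\qquad\Phi'\asymp\frac PT,\qquad|g^{(k)}|\lesssim\frac M{T^{k+1}},\qquad|\Phi^{(k)}|\lesssim\frac P{T^k}.\tag{5.3}$$
If $\alpha+\gamma\ne1$, the formula $\Phi'=\gamma\nu^{\alpha+\gamma-1}(\log\nu)^\sigma$ also gives $|\Phi''|\asymp P/T^2$.

(a) Let $G$ be a primitive of $\nu^{-\beta}\cos\nu^\gamma$. Since $\gamma\le1/2$, the midpoint rule gives
$$e_n=G(n+\tfrac12)-G(n-\tfrac12)+O(n^{-1-\beta}).$$
Also $d_n=G(n+\frac12)-G(\nu(s_n))=O(n^{-\beta})$ is square summable. Thus
$$e_n-\int_{s_{n-1}}^{s_n}f=d_n-d_{n-1}+O(n^{-1-\beta})$$
defines a sequence in $\mathcal E$.

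Take the dyadic blocks $I=\{N+1,\dots,2N\}$, $N=2^j$, together with $\{1\}$. For $t,t+h\in[s_N,s_{2N}]$ and $h>0$,
$$2f(t)f(t+h)=g(t)g(t+h)(\cos\theta_++\cos\theta_-),\qquad\theta_\pm=\Phi(t+h)\pm\Phi(t).$$
The $t$-derivatives of the phases satisfy $|\theta_\pm'|\gtrsim Ph/T^2$ and $|\theta_\pm''|\lesssim|\theta_\pm'|/T$. One integration by parts, combined with the trivial bound, gives
$$\Big|\int_{s_N}^sf(t)f(t+h)\,dt\Big|\lesssim\frac{M^2}{T^2}\min\Big\{T,\frac{T^2}{Ph}\Big\}.$$
Therefore $U(f,I)\lesssim M^2P^{-1}\log N$. By Definition 2.1, $\Theta(I)\lesssim N^{1/2+\alpha-\beta}(\log N)^\sigma$ and $\Theta^*(I)\lesssim M$. So
$$\Theta U\lesssim N^{\alpha+5/2-3\beta-\gamma}(\log N)^{1+\sigma},\qquad\Theta^*U\lesssim N^{3-3\beta-\gamma}\log N,$$
and Theorem 3.4 gives both assertions.

(b) We contradict (4.1). The construction uses translation as a clock, as in Howland [6], and imitates spin locking in magnetic resonance [11]. Its small correction terms are those of first-order averaging [7].

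In $\mathbb R^3$ let $\mathbf u(\theta)=(\cos\theta,\sin\theta,0)$ and $\mathbf k=(0,0,1)$. Take $H_0=L^2(\mathbb R;\mathbb R^3)$, $C=d/d\tau$ with domain $H^1$, and
$$(V\psi)(\tau)=\Omega(\tau)\,\mathbf u(\Phi(\tau))\times\psi(\tau),\qquad\Omega(\tau)=\nu(\tau)^{\beta+\gamma/3-1},$$
for large $\tau$, with $(V\psi)(\tau)=0$ elsewhere. The exponent is negative, so $V$ is bounded and skew-adjoint.

Put $L=TP^{-2/3}$ and work in the strip $s_N\le t\le s_{2N}$, $|\tau-t|\le L$. For large $N$, (5.3) holds there at both $t$ and $\tau$. Let $D=\partial_t+\partial_\tau$ and define
$$\theta_\pm=\Phi(\tau)\pm\Phi(t),\qquad\Lambda=\tfrac12g(t)\Omega(\tau)\asymp P^{1/3}/T,$$
$$c_0=\frac{D\theta_-}\Lambda,\qquad c_1=\frac\Lambda{2\Phi'(t)},\qquad c_2=\frac{D\theta_-}{D\theta_+}.$$
By (5.3), $|D\theta_-|\lesssim PL/T^2=P^{1/3}/T$ and $|D^2\theta_-|\lesssim P^{1/3}/T^2$. Hence
$$c_0=O(1),\qquad c_1,c_2=O(P^{-2/3}),\qquad Dc_0,Dc_1,Dc_2=O(1/T).$$
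Set
$$W_0=\mathbf u(\theta_-)-c_0\mathbf k,\qquad W=W_0+c_1\cos(2\Phi(t))\,\mathbf k+c_2\mathbf u(\theta_+).$$
The operator $f(t)V$ acts as the cross product with $\Lambda(\mathbf u(\theta_-)+\mathbf u(\theta_+))$. We have $\mathbf u\times\mathbf k=-\mathbf u'$ and $\mathbf u(\theta_+)\times\mathbf u(\theta_-)=-\sin(2\Phi(t))\mathbf k$, so
$$f(t)VW_0=\Lambda\big(c_0\mathbf u'(\theta_-)+c_0\mathbf u'(\theta_+)-\sin(2\Phi(t))\mathbf k\big)=DW+O(1/T).$$
Since $f(t)V(W-W_0)=O(\Lambda P^{-2/3})$, it follows that $DW-f(t)VW=O(1/T)$.

Fix a smooth function $\chi$ supported in $(-1,1)$ with integral $1$, and define $\psi(t)\in H_0$ by
$$\psi(t)(\tau)=L^{-1/2}\chi\Big(\frac{\tau-t}L\Big)W(t,\tau).$$
The cutoff is annihilated by $D$. By (5.3) and $1/L\le P/T$, the partial derivatives of order $k\le2$ of $W$ and of the cutoff are $O((P/T)^k)$. Consequently
$$\|\psi\|\lesssim1,\qquad\|C\psi\|\lesssim\frac PT,\qquad\|\psi''\|\lesssim\frac{P^2}{T^2},\qquad\|\psi'+C\psi-fV\psi\|\lesssim\frac1T .$$

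Let $\psi^n=\psi(s_n)$ for $N\le n\le2N$. From $\nu(s_{n-1})=n+O(1)$ we get $|e_n-\lambda_nf(s_{n-1})|\lesssim N^{\gamma-\beta-1}$. Taylor's formula and the inequalities $\gamma\le\frac12\le\alpha<\beta$ now give
$$\|r^n\|\lesssim\frac{\lambda_N}T+\frac{\lambda_N^2P^2}{T^2}+N^{\gamma-\beta-1}\lesssim\frac1N,$$
$$\lambda_n\mu_n\|(C-V)\psi^{n-1}\|\lesssim\lambda_N^2\Big(\frac PT+1\Big)\lesssim\frac1N .$$
So the right side of (4.1), with $p=N$ and $q=2N$, is bounded as $N\to\infty$.

To estimate the left side, let $v(\tau)=T^{-1/2}\mathbf u(\Phi(\tau))$ on $[s_N-L,s_{2N}+L]$ and $v=0$ elsewhere. Then $\|v\|\lesssim1$ and
$$\langle v,\psi(t)\rangle=P^{-1/3}\big(\cos\Phi(t)+O(P^{-2/3})\big).$$
Since $\Phi(s_{n-1})=n^\gamma+O(P/N)$, formula (5.2) yields
$$\sum_{N<n\le2N}e_n\langle v,\psi^{n-1}\rangle\gtrsim MP^{-1/3}=N^{1-\beta-\gamma/3}\to\infty .$$
This contradicts (4.1).

(c) Here $\gamma s_{n-1}=n^\gamma+\theta+O(n^{-\alpha})$ for a constant $\theta$. Since $\alpha+\beta>1$,
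$$\operatorname{Re}\sum_{n\le q}e_n\exp\big(i(\gamma s_{n-1}-\theta)\big)=\sum_{n\le q}n^{-\beta}\cos^2n^\gamma+O(1).$$
The right side tends to infinity by (5.2), and Theorem 4.3(a) applies. □

For $\alpha=\frac12$ and $\gamma<\frac12$, the two bounds in (a) coincide, so $\beta=1-\gamma/3$ is the critical exponent for all problems (1.1). The theorem also shows that the same difference can be harmless or fatal. With $\lambda_n=n^{-\alpha}$, $\frac12<\alpha<\frac56$, and $\lambda_n-\mu_n=n^{-1}\cos n^{1/3}$, the pair is ergodic if and only if $\alpha\ne\frac23$.

We do not claim that (ii′) is necessary for every ergodic pair. Apart from case (c), Theorem 5.1 leaves open the line $3\beta+\gamma=3$ and, without (Q), the strip $3<3\beta+\gamma\le\alpha+\frac52$. It also leaves open the case $\alpha+\gamma=1$, $\sigma>0$ when $3\beta+\gamma\ge3$.
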